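# Every Undominated Packet Scheduler Is 3-Competitive

Claude

*Autonomous unpublished manuscript*

**Abstract.** A packet scheduler built from a traffic forecast is usually guarded by a fallback algorithm, and the guard can cost throughput. We ask whether a scheduler can be made robust without losing anything on any input. For packets with deadlines, it can. A simple rule turns any online scheduler into a 3-competitive one that never earns less. The constant 3 is optimal, as is the rule's dependence on the quality of the given scheduler. Consequently, the optimal policy for any stochastic traffic model is 3-competitive on every input in the model's support, however unlikely. We extend this last statement, with a larger constant, to packets whose values decay arbitrarily. We also show that no constant is possible when a packet's admissible slots need not be consecutive.

## 1 Introduction

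An overloaded network switch must decide which packets to transmit before they expire. In the standard model, weighted unit-length packets arrive online with deadlines, and one packet can be sent per slot. The best deterministic competitive ratio is the golden ratio $\phi\approx1.618$ [18].

An operator who knows something about the traffic will want to use that knowledge. The operator may follow a forecast, solve a stochastic control problem, or train a policy on past data. Liang, Stein and Wei [15] showed how to protect against a bad forecast. Their algorithm LAP follows the predicted choices while a test with tolerance $\rho\ge1$ succeeds, and otherwise runs a $\gamma$-competitive fallback. With prediction error $\eta$, their bound on its ratio is $\eta$ if $\eta\le\rho$ and $\rho+\gamma+1$ otherwise. With a deterministic fallback, the second bound is at least $2+\phi\approx3.618$.

They also observe that following the prediction blindly is $\eta$-competitive for every $\eta$. So for $\rho<\eta<\rho+\gamma+1$, the protected algorithm has a worse guarantee than the unprotected one.

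In this paper, we ask whether protection has to cost anything. *Given an arbitrary scheduler, is there a constant-competitive scheduler that earns at least as much on every input?* This asks for much more than 1-consistency, which constrains an algorithm only when the prediction is exactly right. A positive answer also means that a scheduler that cannot be improved needs no protection at all.

### 1.1 Our results

**Robustness without loss.** From black-box access to any online scheduler $A$, we construct an online scheduler $B$ that satisfies, on every input,

$$W(B)\ge W(A)\qquad\text{and}\qquad W(\mathrm{OPT})\le 2W(B)+W(A),$$

where $W$ denotes total weight (Theorem 3.4). In particular, $B$ is 3-competitive. In the model of [15], this gives ratio $\min\{\eta,3\}$ with no tolerance parameter. This improves the guarantee of LAP for every $\rho$, and provides the fully smooth algorithm that [15] asks for.

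**The optimal dependence on the error.** If $A$ has ratio $x$ on an input, then $B$ has ratio at most

$$c(x)=\min\Big\{x,\ \frac{2x}{x-1}\Big\}.$$

The bound peaks at $x=3$ and falls toward 2 as $A$ gets worse. No transformation that never loses to $A$ improves it at any $x$, even with randomization (Theorem 4.1).

**Optimizing for a wrong model.** We bound the worst-case ratio of two policies that contain no safeguard. The first re-optimizes at every step against an arbitrary forecast. The second is Bayes-optimal for an arbitrary prior, and is evaluated on the worst input in the prior's support.

| Packets | Re-optimization | Bayes-optimal policy |
|---|---|---|
| Hard deadlines | exactly 3 | exactly 3 |
| Soft deadlines (nonincreasing values) | exactly 3 | between 3 and 55 |
| Arbitrary sets of admissible slots | exactly 3 | unbounded |

These are Corollary 3.6, Proposition 4.2 and Theorems 5.2, 5.4 and 5.5. The last entry holds with only three admissible slots per packet. In that model, hedging optimally under a wrong prior can be arbitrarily worse than trusting a wrong forecast outright.

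### 1.2 Technical overview

Our rule computes a *price* for the current slot from its own buffer. It follows $A$ if the job chosen by $A$ is still available and is worth the price. Otherwise it processes the most urgent job that is worth the price. After such an override, the price cannot fall below its current level before that job's deadline, whatever is processed in between. So if $A$ later asks for the job, a replacement of at least that level is available. An alternating-path argument then shows that nothing is lost. For robustness, we fix a weight threshold and count jobs within the intervals on which the price reaches it.

With soft deadlines, we show that a spare slot can be passed along online by repeatedly processing a job earlier than $A$ would. A randomized choice of jobs recovers a constant fraction of the slot's marginal value in a system of eightfold capacity. A Bayes-optimal policy must earn at least this much in every slot, and a duality argument finishes the proof.

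For the impossibility result, the jobs are the edges of a graph of large girth. Under a suitable prior, small gains accumulate along every long alternating path, which makes each job appear too valuable to process now.

### 1.3 Related works

**Online packet scheduling with deadlines.** The competitive study of the problem began with Hajek [8] and Kesselman et al. [12]. Our price is the quantity $\mathrm{minwt}$ of Veselý et al. [18], evaluated at the current slot. It is related to the levels of Englert and Westermann [4]. The algorithm of [18] changes weights and deadlines to keep $\mathrm{minwt}$ monotone. We use a weaker monotonicity that survives arbitrary decisions.

Input-by-input comparison of schedulers appears in the queueing literature. Hajek and Seri [9] characterize throughput-optimal and lexicographically optimal policies. Givan, Chong and Chang [7] give policies that never lose more weight than a multiclass version of earliest-deadline-first. These works concern particular classes of policies, while we start from an arbitrary one and bound the competitive ratio. The link between undominated and Bayes-optimal rules is classical in decision theory [19].

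**Learning-augmented algorithms.** We use consistency and robustness in the sense of [16]. The closest work is [15]. Later papers treat FIFO buffers with predictions [10] and deadline scheduling with unknown weights [6].

In other problems, staying close to arbitrary advice is expensive. For metrical task systems, a factor $1+\varepsilon$ against the advice forces robustness exponential in $1/\varepsilon$ [3]. For $k$-server, exact consistency allows bounded robustness, but a factor $1+\varepsilon$ against the advice on all inputs forces the robustness to diverge as $\varepsilon\to0$ [2]. Jin and Ma [11] determine the trade-off for two-stage matching.

## 2 Preliminaries

An input $\mathcal J$ is a finite collection of jobs $(r_j,d_j,w_j)$, with integers $0\le r_j\le d_j$ and weight $w_j\ge0$. Job $j$ is revealed at time $r_j$ and may be processed in one slot of $[r_j,d_j]$. Thus $d_j$ is the last admissible slot, one less than the deadline in [15]. Each slot holds at most one job. A job is *pending* at time $t$ if $r_j\le t\le d_j$ and it was not processed before $t$. We write $\mathcal J_{\le t}$ for the jobs released by time $t$.

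A *scheduler* is an online algorithm. It may idle, and it is deterministic unless stated otherwise. On a given input, $W(A)$ is the weight processed by $A$, and $W(\mathrm{OPT})$ is the offline optimum. Competitive ratios have no additive term.

**Domination.** A scheduler $B$ *dominates* $A$ if $W(B)\ge W(A)$ on every input. For randomized $B$, we require this in expectation. We call $A$ *undominated* if every scheduler that dominates it earns exactly $W(A)$ on every input.

**The prediction error.** The error of $A$ on an input is $\eta_A=W(\mathrm{OPT})/W(A)$. When $A$ follows the predicted choices of [15], $\eta_A$ is at most their error $\eta$ [15, Lemma 3.1].

**Priors and forecasts.** A *prior* is a distribution on inputs with countable support and finite expected optimum. Arrivals may be arbitrarily correlated. A scheduler is *Bayes-optimal* if it maximizes expected weight among all schedulers. Almost every seed of a randomized Bayes-optimal scheduler gives a deterministic Bayes-optimal one, so it suffices to study the latter.

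A *re-optimizing* scheduler receives, at each time $t$, an arbitrary finite forecast of jobs released after $t$. It computes an optimal schedule for its unprocessed jobs together with the forecast, using slots $t,t+1,\dots$, and executes slot $t$ of that schedule.

## 3 Algorithms

**Warm up: when is it safe to override?** Suppose $A$ processes $(0,0,\varepsilon)$ while $(0,1,1)$ is pending. A dominating scheduler must do the same, because nothing else may arrive. If two copies of $(0,1,1)$ are pending, however, it can process one of them at once, since the other remains for slot 1. What matters is whether the heavy jobs can fill every slot up to their last deadline.

### 3.1 Description of the algorithm

A nonempty set $C$ of pending jobs is *tight* at time $t$ if

$$|C|\ \ge\ \max_{j\in C}d_j-t+1 .$$

The *price* $\pi_t$ is the maximum of $\min_{j\in C}w_j$ over all tight sets $C$, or 0 if there is none. To compute it, take for each $\tau$ the $(\tau-t+1)$-th largest weight among pending jobs with deadline at most $\tau$, if there are that many, and maximize over $\tau$.

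Let $e_t$ be an earliest-deadline job among the pending jobs of weight at least $\pi_t$. It exists whenever some job is pending.

> **Algorithm 1: $\mathrm{Floor}(A)$**
>
> **Input:** an online scheduler $A$, simulated on its own copy of the input.
>
> At each time $t$:
> 1. Let $a_t$ be the job that $A$ processes, if any.
> 2. Compute $\pi_t$ from our own pending jobs.
> 3. If $a_t$ is pending for us and $w_{a_t}\ge\pi_t$, process $a_t$ (a *follow* step).
> 4. Otherwise process $e_t$, or idle if nothing is pending (an *override* step).

### 3.2 Analysis of the algorithm

Let $B=\mathrm{Floor}(A)$. Pending jobs and prices always refer to $B$. We first show that prices persist (Lemma 3.1), and then prove domination (Lemma 3.2) and robustness (Lemma 3.3).

**Lemma 3.1.** *If $e_t$ exists, then $\pi_s\ge\pi_t$ for all $t\le s\le d_{e_t}$.*

*Proof.* Assume $\pi_t>0$. Let $C$ be a tight set attaining $\pi_t$, and let $\tau$ be its largest deadline. By the choice of $e_t$, every deadline in $C$ is at least $d_{e_t}\ge s$, so no job of $C$ has expired at time $s$. At most $s-t$ jobs are processed in slots $t,\dots,s-1$. Hence at least $\tau-s+1\ge1$ jobs of $C$ are pending at time $s$, and they form a tight set. ∎

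**Lemma 3.2.** *For every $T$, there is an injection from the jobs that $A$ processes by time $T$ to the jobs that $B$ processes by time $T$ that maps each job to one of at least the same weight.*

*Proof.* View the two schedules up to time $T$ as matchings $M_A$ and $M_B$ between jobs and slots. Map each job covered by both to itself.

Let $a$ be covered only by $M_A$, in slot $t_0$. Then $a$ was pending at $t_0$ and $B$ declined it, so $\pi_{t_0}>w_a$. Follow the path of $M_A\triangle M_B$ that starts at $a$.

Suppose the path reaches a slot $t$ with $\pi_t>w_a$. The schedules differ at $t$, so this is an override step. The price is positive, so $B$ processes $e_t$, and $w_{e_t}\ge\pi_t>w_a$. If $M_A$ does not cover $e_t$, the path ends there. Otherwise it continues to the slot $s\ne t$ in which $A$ processes $e_t$.

- If $s>t$, then $s\le d_{e_t}$, and Lemma 3.1 gives $\pi_s\ge\pi_t$.
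- If $s<t$, then $e_t$ was pending at $s$ and $B$ declined it, so $\pi_s>w_{e_t}\ge\pi_t$.

In both cases $\pi_s>w_a$, and the argument repeats. The path therefore ends at a job that is heavier than $a$ and is covered only by $M_B$. Map $a$ to this job. Different starting jobs lie on different paths, so the map is injective. ∎

**Lemma 3.3.** $W(\mathrm{OPT})\le2W(B)+W(A)$.

*Proof.* Fix $\theta>0$. Call a job *heavy* if its weight is at least $\theta$, and call slot $t$ *congested* if $\pi_t\ge\theta$. Let $O_\theta$, $A_\theta$ and $B_\theta$ count the heavy jobs processed by $\mathrm{OPT}$, $A$ and $B$. Let $C_\theta$ count the congested slots. In each congested slot, $B$ processes a heavy job, so $C_\theta\le B_\theta$.

Among the heavy jobs of $\mathrm{OPT}$, at most $B_\theta-C_\theta$ are processed by $B$ in uncongested slots, and at most $A_\theta$ are processed by $B$ in follow steps. It remains to count the others.

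A *block* is a maximal interval of congested slots. We claim that each remaining job $j$ has its deadline in a block $I=[s,s']$ such that $B$ does not process $j$ before $s$. There are two cases.

- If $B$ never processes $j$, then $\{j\}$ is tight at time $d_j$, so $d_j$ is congested.
- If $B$ processes $j$ by an override in a congested slot $t$, then all of $[t,d_j]$ is congested by Lemma 3.1.

Assign $j$ to this block. The assigned jobs with $r_j\ge s$ are processed by $\mathrm{OPT}$ inside $I$, so there are at most $|I|$ of them. The assigned jobs with $r_j<s$ are pending at time $s-1$ and have deadlines at most $s'$. If there were $|I|+1$ of them, they would form a tight set at time $s-1$. That slot would then be congested, contradicting the maximality of $I$.

So at most $2|I|$ jobs are assigned to $I$, and

$$O_\theta\le(B_\theta-C_\theta)+A_\theta+2C_\theta\le2B_\theta+A_\theta .$$

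Integrating over $\theta>0$ proves the lemma. ∎

Lemmas 3.2 and 3.3 give the main result of this section.

**Theorem 3.4.** *For every scheduler $A$ and every input, $B=\mathrm{Floor}(A)$ satisfies*

$$W(B)\ \ge\ \max\Big\{W(A),\ \frac{W(\mathrm{OPT})-W(A)}2\Big\}\ \ge\ \frac{W(\mathrm{OPT})}3 .$$

*Thus its ratio is at most $c(\eta_A)$, where $c(1)=1$ and $c(\infty)=2$.*

**Corollary 3.5.** *Learning-augmented packet scheduling with deadlines, as defined in [15], has a deterministic algorithm with ratio $\min\{\eta,3\}$.*

*Proof.* Let $A$ follow the predicted choices, and use $c(\eta_A)\le\min\{\eta_A,3\}$ and $\eta_A\le\eta$. ∎

**Corollary 3.6.** *Every undominated scheduler is 3-competitive. Every Bayes-optimal scheduler is 3-competitive on each input in the support of its prior. More generally, if the expected weight of $A$ is within $\varepsilon$ of the best achievable online, then*

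$$\mathbb E\big[(W(\mathrm{OPT})-3W(A))^+\big]\le2\varepsilon .$$

*Proof.* By Theorem 3.4, $W(B)-W(A)\ge\frac12\big(W(\mathrm{OPT})-3W(A)\big)^+$ on every input. If $A$ is undominated, the left side is always zero. If $A$ is within $\varepsilon$ of optimal, the left side has expectation at most $\varepsilon$. The Bayes-optimal case is $\varepsilon=0$. ∎

Bayes-optimality does not constrain $A$ outside the support. However, if $A$ is Bayes-optimal, then $\mathrm{Floor}(A)$ is Bayes-optimal too, and it is 3-competitive everywhere.

## 4 Lower bound

The guarantee of Theorem 3.4 is optimal at every error level, even when each job has at most two admissible slots. The proofs for this section are in Appendix A.

**Theorem 4.1.** *There is a scheduler $A$ with the following property. For every randomized scheduler $B$ that dominates $A$, and every $x>1$, there is a sequence of inputs with $d_j\le r_j+1$ on which*

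$$\eta_A\to x\qquad\text{and}\qquad\liminf\frac{W(\mathrm{OPT})}{\mathbb E[W(B)]}\ge c(x).$$

The same construction applies to the two unprotected policies.

**Proposition 4.2.** *For every $\beta<3$, there is a prior on three inputs such that every Bayes-optimal scheduler has ratio greater than $\beta$ on one of them. There are also an input and forecasts on which every re-optimizing scheduler has ratio greater than $\beta$.*

Theorem 4.1 concerns domination. It makes no claim about algorithms that are only required to be 1-consistent.

## 5 Beyond hard deadlines

In the *general model*, job $j$ has a finite set $N_j\subseteq[r_j,\infty)$ of admissible slots. Processing it in slot $s\in N_j$ earns $w_j(s)\ge0$, where $w_j$ is nonincreasing on $N_j$. These data are revealed at time $r_j$. We put $w_j(s)=0$ for $s\notin N_j$, including $s=\infty$. The case $N_j=[r_j,d_j]$ is called *soft deadlines*. Proofs omitted here are in Appendix B.

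For a set $Q$ of jobs and a multiset $S$ of slots, let $V(Q,S)$ be the maximum value of a matching between them. We use two classical facts, valid for any assignment problem.

- **Substitutes and complements** (Shapley [17]). The marginal value $V(Q,S+s)-V(Q,S)$ of a slot is nondecreasing in $Q$ and nonincreasing in $S$.
- **Marginal prices** (Leonard [14]). The prices $p_s=V(Q,S)-V(Q,S-s)$ belong to an optimal dual solution. That is, there are $u_j\ge0$ with $u_j+p_s\ge w_j(s)$ for all $j\in Q$ and $s\in S$. Equality holds on the edges of an optimal matching, and that matching covers every slot of positive price.

### 5.1 Re-optimization

Fix an integer $m\ge1$, and let $S_t$ contain $m$ copies of every slot $s\ge t$. Given a schedule, let $g_t$ be the value it earns in slot $t$. Let $Q_t$ be the jobs of $\mathcal J_{\le t}$ that remain unprocessed after slot $t$. Define

$$\mu_t^{(m)}=V(Q_t,S_{t+1}+t)-V(Q_t,S_{t+1}).$$

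**Lemma 5.1.** *In the general model, every schedule satisfies*

$$W(\mathrm{OPT})\le\sum_tg_t+(m+1)\sum_t\mu_t^{(m)}.$$

The proof adapts the marginal-value analysis of greedy allocation [13], which also appears in windowed matching [1], to a schedule that need not be greedy.

**Theorem 5.2.** *In the general model, every re-optimizing scheduler is 3-competitive, whatever its forecasts.*

*Proof.* Take $m=1$. Let $Z\supseteq Q_t$ consist of the forecast at time $t$ and all released jobs not processed before $t$. The computed schedule has value $V(Z,S_t)$, of which at most $V(Z,S_{t+1})$ is earned after slot $t$. By Shapley's theorem,

$$g_t\ge V(Z,S_t)-V(Z,S_{t+1})\ge\mu_t^{(1)} .$$

Now apply Lemma 5.1. ∎

### 5.2 Soft deadlines

We first bound what an online scheduler can gain from a spare slot. Call the current time 0, and let $Q$ be a set of released jobs with soft deadlines. Another scheduler will process each $j\in Q$ at a time $\sigma_j\in\{1,2,\dots,\infty\}$. The finite times are distinct, and each is revealed only when it occurs.

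A *relay* from slot $s$ either stops, or picks a job $j$ with $\sigma_j>s$ and processes it in slot $s$. This gains $w_j(s)-w_j(\sigma_j)$. If $\sigma_j$ is finite, that slot becomes spare, and the relay continues from it.

**Lemma 5.3.** *Let $m=8$ and $\mu=V(Q,S_1+0)-V(Q,S_1)$. There is a randomized online relay from slot 0 whose expected gain is at least $\mu/6$ for every fixed $\sigma$.*

**Theorem 5.4.** *With soft deadlines, every Bayes-optimal scheduler is 55-competitive on each input in the support of its prior.*

*Proof.* Let $A$ be Bayes-optimal. Fix an input in the support and a time $t$. With positive probability, the arrivals up to time $t$ agree with this input.

On that event, modify $A$ as follows. Discard its action at time $t$, run the relay of Lemma 5.3 on $Q_t$ from slot $t$, and copy $A$ in every slot that the relay does not visit. For every continuation of the input, the expected change in weight is at least $\mu_t^{(8)}/6-g_t$. Optimality of $A$ gives $\mu_t^{(8)}\le6g_t$.

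Lemma 5.1 now yields $W(\mathrm{OPT})\le(1+9\cdot6)W(A)$. ∎

### 5.3 Nonconsecutive slots

Theorem 5.2 holds for arbitrary admissible sets. The results on domination and Bayes-optimality do not.

**Theorem 5.5.** *For every integer $k\ge3$, there is a finitely supported prior, with an input $\mathcal J^*$ in its support, such that:*

1. *every job has at most three admissible slots and the same value in all of them;*
2. *every Bayes-optimal scheduler has ratio at least $k/7$ on $\mathcal J^*$.*

A scheduler that dominates a Bayes-optimal one is itself Bayes-optimal. So Theorem 3.4 has no analogue in this model for any constant, even with randomization.

## 6 Summary and open problems

Every scheduler for packets with deadlines can be made 3-competitive without loss on any input, and we determined the best guarantee at every error level. As a result, optimizing for a wrong traffic model is automatically robust on the model's support. This remains true for soft deadlines and fails when admissible slots have gaps.

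We have not determined the exact ratio of Bayes-optimal policies under soft deadlines, which lies between 3 and 55. We also do not know whether that model admits a deterministic rule like $\mathrm{Floor}$. For hard deadlines, one may relax domination to $W(B)\ge W(A)/\alpha$. The optimal deterministic robustness is 3 at $\alpha=1$ and $\phi$ at $\alpha=\phi$, and the curve in between is open.

## A Missing proofs in Section 4

For $0<\varepsilon\le1/2$, define

$$\begin{aligned}
\mathcal J_1&=\{(0,0,\varepsilon),\ (0,1,1)\},\\
\mathcal J_2&=\mathcal J_1\cup\{(1,1,1),\ (1,2,1+\varepsilon)\},\\
\mathcal J_3&=\mathcal J_2\cup\{(2,2,1+\varepsilon)\}.
\end{aligned}$$

Call a scheduler *trapped* if, on $\mathcal J_2$, it processes $(0,0,\varepsilon)$ at time 0 and $(1,2,1+\varepsilon)$ at time 1. A trapped scheduler earns $1+2\varepsilon$ on $\mathcal J_2$, while the optimum is $3+\varepsilon$.

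**Proof of Theorem 4.1.** Let $A$ process an earliest-deadline pending job at times 0 and 3. Let it idle at time 4 if a job is released then. In all other cases, let it process a heaviest pending job.

On $\mathcal J_1$, $A$ processes both jobs. Hence $B$ processes $(0,0,\varepsilon)$ at time 0 with probability one. On $\mathcal J_3$, $A$ earns $\varepsilon+2(1+\varepsilon)$. To match this, $B$ must process $(1,2,1+\varepsilon)$ at time 1 with probability one. So both $A$ and $B$ are trapped.

*Case $1<x\le3$.* Choose $y\ge0$ with $(3+y)/(1+y)=x$. On $\mathcal J_2\cup\{(3,3,y)\}$, $A$ earns $1+2\varepsilon+y$ and $B$ earns no more. The optimum is $3+\varepsilon+y$. Letting $\varepsilon\to0$ proves the claim.

*Case $x>3$.* Let $y=(x-3)/2$ and $\varepsilon<y$. Define

$$\mathcal J_4=\mathcal J_2\cup\{(3,3,\varepsilon),(3,4,y)\},\qquad\mathcal J_5=\mathcal J_4\cup\{(4,4,y)\}.$$

On $\mathcal J_4$, $A$ processes both new jobs, so $B$ must process $(3,3,\varepsilon)$ at time 3 with probability one. On $\mathcal J_5$ we then have

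$$W(A)=1+3\varepsilon,\qquad W(B)\le1+3\varepsilon+y,\qquad W(\mathrm{OPT})=3+\varepsilon+2y .$$

As $\varepsilon\to0$, we get $\eta_A\to3+2y=x$, and the lower limit of the ratio of $B$ is at least $(3+2y)/(1+y)=2x/(x-1)$. ∎

**Proof of Proposition 4.2.** Let $\delta=\varepsilon/8$. Give $\mathcal J_1$, $\mathcal J_2$ and $\mathcal J_3$ the probabilities $1-\delta$, $\delta^2$ and $\delta(1-\delta)$. All three optima are at most 4.

A scheduler that skips $(0,0,\varepsilon)$ has expected weight at most $(1-\delta)+4\delta<(1-\delta)(1+\varepsilon)$, so it is not Bayes-optimal. Now condition on the arrivals of $\mathcal J_2$ at time 1. Processing $(1,2,1+\varepsilon)$ yields expected weight $(2-\delta)(1+\varepsilon)>2+\varepsilon$ from slots 1 and 2. Every other action yields at most $2+\varepsilon$. So every Bayes-optimal scheduler is trapped.

A re-optimizing scheduler is trapped by the empty forecast at time 0 and the forecast $\{(2,2,1+\varepsilon)\}$ at time 1. In both cases, the ratio on $\mathcal J_2$ is $(3+\varepsilon)/(1+2\varepsilon)$, which tends to 3. ∎

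## B Missing proofs in Section 5

**Proof of Lemma 5.1.** Let $v_j$ be the value that the schedule earns from job $j$, or 0 if $j$ is never processed. Define residual values $\bar w_j(s)=(w_j(s)-v_j)^+$, and let $\bar V$ be the corresponding matching value. Put

$$q_t=\bar V(\mathcal J_{\le t},S_{t+1}+t)-\bar V(\mathcal J_{\le t},S_{t+1})\ge0 .$$

We first show that $q_t\le\mu_t^{(m)}$. A job processed by time $t$ has residual value zero in all slots $s\ge t$, so we may replace $\mathcal J_{\le t}$ by $Q_t$ in the definition of $q_t$. Let $R$ contain one artificial slot for each $j\in Q_t$, worth $v_j$ to $j$ and zero to every other job. For every $S$,

$$V(Q_t,S+R)=\bar V(Q_t,S)+\sum_{j\in Q_t}v_j .$$

So $q_t$ is the marginal value of slot $t$, under the original values, when $S_{t+1}+R$ is available. By Shapley's theorem, removing $R$ cannot decrease this marginal value. Hence $q_t\le\mu_t^{(m)}$.

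Next, order the jobs by release time, let $P_j$ be the set of jobs preceding $j$, and put

$$u_j=\bar V(P_j+j,S_{r_j})-\bar V(P_j,S_{r_j})\ge0 .$$

Telescoping and shifting the index gives

$$\sum_ju_j=\sum_t\big[\bar V(\mathcal J_{\le t},S_t)-\bar V(\mathcal J_{\le t},S_{t+1})\big]\le m\sum_tq_t .$$

The inequality holds because each of the $m$ copies of slot $t$ adds at most as much as the first.

Finally, let $s\in N_j$. Assigning $j$ to one copy of $s$ shows that

$$u_j\ge\bar w_j(s)-\big[\bar V(P_j,S_{r_j})-\bar V(P_j,S_{r_j}-s)\big]\ge\bar w_j(s)-q_s .$$

The last step is Shapley's theorem, since $P_j\subseteq\mathcal J_{\le s}$ and $S_{r_j}-s\supseteq S_{s+1}$. Hence $w_j(s)\le v_j+u_j+q_s$. Summing over the pairs $(j,s)$ of an optimal schedule gives

$$W(\mathrm{OPT})\le\sum_jv_j+(m+1)\sum_tq_t ,$$

and $\sum_jv_j=\sum_tg_t$. ∎

**Proof of Lemma 5.3.** Fix an optimal matching of $Q$ to $S_1+0$, together with the marginal prices $p$ and the dual variables $u$. Copies of a slot have the same price by symmetry, and $p_0=\mu$. Prices vanish after the last deadline, and we put $p_\infty=0$. Then $w_j(s)\le u_j+p_s$ for all $s\in\{0,1,\dots,\infty\}$.

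The prices are nonincreasing. Indeed, suppose $p_i>0$, and let $j$ be matched to a copy of $i$. For $s<i$,

$$p_s\ge w_j(s)-u_j\ge w_j(i)-u_j=p_i .$$

*The relay.* At slot $s$, stop if $p_{2s}=0$. Otherwise choose $K\ge2s$ that maximizes $D(K)=2p_K-p_{2K}$. Since $D(K)\ge D(2s)\ge p_{2s}>0$, we have $p_K>0$. So all copies of all slots up to $K$ are matched.

Let $H$ be the set of jobs matched to slots in $[s,K]$. Its size is $8(K-s+1)$ if $s\ge1$, and $8K+1$ if $s=0$. In both cases $|H|>4K$. Pick $j$ uniformly among the jobs of $H$ with $\sigma_j>s$; this set is known at time $s$. At most $2K$ jobs have $\sigma_j\le2K$, so the set is nonempty and

$$\Pr[\sigma_j>2K]\ge\tfrac12 .$$

*Its gain.* Fix $\sigma$. We prove that the expected gain from slot $s$ onward is at least $p_{2s}/6$, by induction on the number of finite times $\sigma_j$ exceeding $s$. This is trivial if the relay stops.

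Otherwise, let $j$ be the chosen job, matched to $i\in[s,K]$, and write $\tau=\sigma_j$. We have $w_j(s)\ge w_j(i)\ge u_j+p_K$ and $w_j(\tau)\le u_j+p_\tau$. Also $w_j(s)\ge w_j(\tau)$. By the induction hypothesis, or trivially if $\tau=\infty$, the expected gain given $j$ is at least

$$G(\tau)=(p_K-p_\tau)^++\tfrac16p_{2\tau}.$$

If $\tau\le K$, then $G(\tau)\ge p_{2K}/6$. If $\tau>K$, then $D(\tau)\le D(K)$, which means $p_{2\tau}\ge p_{2K}-2(p_K-p_\tau)$. In that case,

$$G(\tau)\ge\tfrac16p_{2K}+\tfrac23(p_K-p_\tau).$$

Thus $G(\tau)\ge p_{2K}/6$ always, with an excess of at least $\frac23(p_K-p_{2K})$ when $\tau>2K$. Therefore

$$\mathbb E[G(\tau)]\ge\tfrac16p_{2K}+\tfrac13(p_K-p_{2K})=\tfrac16D(K)\ge\tfrac16p_{2s}.$$

Taking $s=0$ proves the lemma. ∎

**Proof of Theorem 5.5.** Set $\varepsilon=1/k$, $\delta=\varepsilon/4$ and $L=4k^5$.

*The input $\mathcal J^*$.* There are finite $k$-regular graphs of arbitrarily large girth [5]. Taking a bipartite double cover, we obtain a $k$-regular bipartite graph with sides $X$ and $Y$, edges $e_1,\dots,e_n$, and girth greater than $4L$. Note that $|X|=|Y|=n/k$.

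Each $x\in X$ shares a neighbor with fewer than $k^2$ other vertices of $X$. By greedy coloring, we can choose

$$f(x)\in\{1+i/k^2:\ 0\le i<k^2\}$$

so that vertices with a common neighbor get different values.

The slots are $1,\dots,n$, then one slot for each $x\in X$, and then one for each $y\in Y$. Each edge $e_i=xy$ is a job released at time 1, with weight $f(x)$ and admissible slots $\{i,x,y\}$. For each $i\le n$, there is also a *light* job of weight $3\varepsilon$, released at $i$ and admissible only there. This is $\mathcal J^*$. Its optimum is at least $n$.

Edges that meet in $X$ have equal weights. Edges that meet in $Y$ have weights differing by at least $k^{-2}$.

*The prior.* The input is $\mathcal J^*$ with probability $\delta^n$. For $1\le i\le n$, it is drawn from *scenario $i$* with probability $(1-\delta)\delta^{i-1}$. Scenario $i$ adds two kinds of jobs to $\mathcal J^*$.

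- A *marker* of weight zero is released at time $i+1$ and is admissible only then.
- Let $y_0$ be the end of $e_i$ in $Y$, and let $z(y_0)$ be the weight of $e_i$. For every other $y\in Y$ at distance less than $2L$ from $y_0$, let $z(y)$ be the weight of the last edge on the unique shortest path from $y_0$ to $y$. Each of these vertices $y$, including $y_0$, independently receives a *blocker* with probability $\varepsilon(2-z(y))>0$. The blocker has weight 2, is released in slot $y$, and is admissible only there.

Given that no marker has arrived by time $i$, scenario $i$ has conditional probability $1-\delta$.

We claim that on $\mathcal J^*$, a Bayes-optimal scheduler $A$ processes no edge in slots $1,\dots,n$. This proves the theorem, because $A$ then earns at most $3\varepsilon n+2(|X|+|Y|)=7n/k$.

*An alternating path.* Suppose that $A$ processes $e_i$ in slot $i$ on $\mathcal J^*$, and consider its run in scenario $i$. Its decisions before the $Y$-slots do not depend on the blockers. Call an edge *left over* if it is unprocessed when the $Y$-slots begin. A job available in a $Y$-slot has no later admissible slot. By optimality, $A$ therefore processes the blocker if there is one, and otherwise the heaviest left-over edge at that vertex.

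Put $b_0=e_i$ and $z_0=z(y_0)$. For $h=1,\dots,L$, proceed as follows.

- If no edge at $y_{h-1}$ is left over, set $z_h=0$ and stop.
- Otherwise, let $b'_h=x_hy_{h-1}$ be the heaviest left-over edge there, and set $z_h=f(x_h)$. Let $b_h=x_hy_h$ be the edge that $A$ processes in slot $x_h$. It also has weight $z_h$.

The edge $b_h$ exists. If it did not, moving $b'_h$ to slot $x_h$ would lose nothing, and would gain $z_h$ whenever $y_{h-1}$ is blocked. This would contradict optimality.

Let $\ell\le L$ be the last index reached. The edges $b_h$ are processed before the $Y$-slots and the edges $b'_h$ are not, so the walk $y_0x_1y_1x_2\cdots$ never backtracks. Its length is at most $2L$, so by the girth bound it is a shortest path. Hence $z(y_h)=z_h$ for $h<\ell$. Moreover, $|z_h-z_{h+1}|\ge k^{-2}$ for $h<\ell$.

*An improvement.* Define $A'$ as follows. If no marker has arrived by time $i$, it processes the light job in slot $i$. If the marker then arrives at time $i+1$, it makes two further changes:

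- in each slot $x_h$ of the walk, it processes $b'_h$ instead of $b_h$;
- in each unblocked slot $y_h$ with $h<\ell$, it processes $b_h$.

Everywhere else it copies $A$. This is feasible and online, since the marker arrives no later than the first $X$-slot.

In scenario $i$, the earnings in the $X$-slots are unchanged. Slot $y_h$ is unblocked with probability $1-2\varepsilon+\varepsilon z_h$. So the expected gain of $A'$ over $A$ in this scenario is $3\varepsilon-z_0+\Sigma$, where

$$\Sigma=\sum_{h=0}^{\ell-1}(1-2\varepsilon+\varepsilon z_h)(z_h-z_{h+1}).$$

Let $\Phi(z)=(1-2\varepsilon)z+\varepsilon z^2/2$. Expanding each term gives

$$\Sigma=\Phi(z_0)-\Phi(z_\ell)+\frac\varepsilon2\sum_{h=0}^{\ell-1}(z_h-z_{h+1})^2 .$$

On $[0,2]$ we have $z-2\varepsilon\le\Phi(z)\le z$. If $z_\ell=0$, then $\Sigma\ge\Phi(z_0)$. Otherwise $\ell=L$, and the last term is at least $\varepsilon L/(2k^4)=2\ge\Phi(z_\ell)$, so again $\Sigma\ge\Phi(z_0)$. In either case, the gain in scenario $i$ is at least $3\varepsilon-z_0+\Phi(z_0)\ge\varepsilon$.

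In earlier scenarios, $A'$ equals $A$. In later scenarios and on $\mathcal J^*$, it loses at most 2. Given no marker by time $i$, its expected advantage is therefore at least $(1-\delta)\varepsilon-2\delta>0$. This contradicts the optimality of $A$ and proves the claim. ∎
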